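# HVDescent: Nearly Linear Global Convergence on Randomly Tilted Tame Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods zigzag in the nonsmooth valleys of a loss landscape. HVAdam (Zhang et al. 2025) proposes to follow the *hidden vector*, the component shared by the gradients on opposite walls. We ask what this idea can guarantee when valleys bend, branch and degenerate. We consider locally Lipschitz losses that are *tame* (definable in an o-minimal structure) and have a bounded initial sublevel set. No convexity, smoothness or Clarke regularity is assumed.

We introduce a condition number for hidden-vector steps and prove that a random linear tilt of size $\sigma$ makes it $O(1/\sigma)$, with any fixed probability, for every semialgebraic loss. This order is sharp. For general tame losses the bound holds up to logarithms of the accuracy.

As a consequence, a new method, HVDescent, finds a $(\delta,\epsilon)$-Goldstein stationary point of *every* such loss, for small $\delta$ and $\epsilon$, in $O(\epsilon^{-1}\log^9\frac1{\delta\epsilon})$ oracle calls with any fixed probability. The known bounds for general Lipschitz losses are polynomial in $1/\delta$. For semialgebraic losses, $O(\epsilon^{-1}\log^5\frac1{\delta\epsilon})$ calls suffice to come within distance $\delta$ of a point with a Clarke subgradient of norm at most $\epsilon$. The exponents are universal, but the constants depend on the loss and the dimension $d$ and are not explicit. The method uses exact values and gradients and $O(d^2)$ memory.

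## 1 Introduction

The speed of an optimizer depends on the shape of the landscape it crosses. On a smooth loss, the negative gradient is a reliable direction. The losses of ReLU networks have creases, and near a crease the gradient can point mostly across the valley, while the useful direction runs along its floor. Zhang et al. (2025) call this the *valley dilemma*. Their optimizer, HVAdam, estimates the floor direction by a minimum-norm recursion and restarts the estimate when the landscape changes. Their analysis of this recursion assumes one fixed direction, and their general bounds show no speedup from using it.

The wider theory leaves the same question open. Global bounds for Lipschitz losses pay a factor $1/\delta$ to resolve the landscape at scale $\delta$ (Zhang et al. 2020; Davis et al. 2022). This is the cost of walking down a valley in steps of length $\delta$. Davis and Jiang (2025) obtain a nearly linear rate, but only from a start close to a minimizer with quadratic growth and a regular valley structure. A fast global guarantee faces three obstacles. **1. Unknown scale:** the right direction depends on the size of the neighborhood in which gradients are compared. **2. Changing geometry:** the trajectory can meet curved floors, junctions and saddles before it is near any minimizer. **3. Degeneracy:** rates derived from local growth conditions have exponents that vary from one loss to another.

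We overcome all three for tame losses, a class that includes the training losses of standard neural networks. Our method adds one small random linear term to the loss, searches over the scale of the hidden vector, and restarts after each step. The contributions are as follows.

- We define a *valley condition number* $\kappa$. For every locally Lipschitz semialgebraic loss on a ball, a random tilt of size $\sigma$ gives $\mathbb P(\kappa>t)\le C/(\sigma t)$. A truncated version holds for all tame losses, up to logarithms (Theorem 2).
- For every tame, locally Lipschitz loss with a bounded initial sublevel set, we obtain Goldstein stationarity with $\tilde O(1/\epsilon)$ exact oracle calls and polylogarithmic dependence on $1/\delta$. For semialgebraic losses, the output is near an approximately Clarke stationary point (Theorem 3). The constants depend on the loss.
- For almost every tilt of a semialgebraic loss, we reach distance $\delta$ from an exact critical point of the tilted loss in $O(\log(1/\delta))$ steps of polylogarithmic cost. The start need only satisfy a condition that keeps the iterates bounded (Corollary 4).

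## 2 Background and Motivation

**Notations**

- $B$: the closed unit ball of $\mathbb R^d$. All cubes are axis-parallel.
- $f:\mathbb R^d\to\mathbb R$: a locally Lipschitz loss. Its *tilt* by $c\in B$ is $f_c(x)=f(x)-\langle c,x\rangle$.
- $D$: a *conservative field* for $f$. This is a locally bounded set-valued map with closed graph and nonempty convex values that satisfies the chain rule. That is, along every absolutely continuous curve, for almost every $t$,
$$\tfrac{\mathrm d}{\mathrm dt}f(x(t))=\langle g,\dot x(t)\rangle\quad\text{for all }g\in D(x(t)).\tag{1}$$
- An *oracle call* at $x$ returns $f(x)$ and an arbitrary element of $D(x)$.
- $D_r(x)=\operatorname{conv}\bigcup_{\|y-x\|\le r}D(y)$. A point $x$ is *$(\delta,\epsilon)$-stationary* if $\operatorname{dist}(0,D_\delta(x))\le\epsilon$ (Goldstein 1977).
- $v_c(x,r)$: the shortest vector in $D_r(x)-c$. We call it the *hidden vector at scale $r$*.
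- $\Lambda(\gamma)=\log_2(2/\gamma)$, for $0<\gamma\le1$.

### 2.1 Tame Losses

Fix an o-minimal structure on the real field, and call its definable sets and maps *tame*. The semialgebraic sets form one such structure, which covers ReLU networks with square or hinge loss. Adding the exponential function gives another, which also covers sigmoid, softmax and cross-entropy.

A structure is *polynomially bounded* if each of its functions of one variable grows at most polynomially. The semialgebraic and globally subanalytic structures are examples. A *tame family* is a family that is jointly tame in its arguments and in finitely many real parameters.

We use the following standard facts (van den Dries 1998; van den Dries and Miller 1996).

- **(T1)** Sets described by first-order formulas over tame sets are tame. A tame family of nonempty sets has a tame selection.
- **(T2)** In a tame family of subsets of $\mathbb R$, the number of connected components is uniformly bounded. In a tame family of functions on an interval, each function is continuous and monotone between uniformly boundedly many breakpoints.
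- **(T3)** A tame map on an open set is $C^2$ near almost every point.
- **(T4)** In a polynomially bounded structure, a tame function on $(0,1]$ either vanishes near $0$ or is asymptotic to $At^\alpha$ as $t\downarrow0$, for some $A\ne0$ and $\alpha\in\mathbb R$.

The Clarke subdifferential of a tame, locally Lipschitz function is a tame conservative field (Bolte et al. 2007; Davis et al. 2020). It is our main example of $D$. The outputs of backpropagation also lie in such a field (Bolte and Pauwels 2021), in which case stationarity refers to that field.

### 2.2 Problems and Motivation

Consider the example $4|x_1-x_2|+|x_1+x_2|$ of Zhang et al. (2025). Near a floor point with $x_1=x_2>0$, the gradients are $(5,-3)$ and $(-3,5)$. For small $r$ we get $v_0(x,r)=(1,1)$, which is their hidden vector.

By (1), a step of length $r$ against $v_c(x,r)$ lowers $f_c$ by at least $r\|v_c(x,r)\|$. The best decrease guaranteed in this way is
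$$\Gamma_c(x)=\sup_{0<r\le1}r\,\|v_c(x,r)\|.$$
Kong and Lewis (2025) study a related quantity, the Goldstein modulus.

A descent method is slow when it must cross a long range of loss values on which $\Gamma_c$ is small. We therefore set
$$V_c(\gamma)=\{f_c(x):x\in B,\ \Gamma_c(x)\le\gamma\}.$$
Let $h_c(\gamma)$ be the largest length of a component of $V_c(\gamma)$, or $0$ if this set is empty. The *valley condition number* and its truncation are
$$\kappa_c=\sup_{\gamma'>0}\frac{h_c(\gamma')}{\gamma'},\qquad \kappa_c(\gamma)=\sup_{\gamma'\ge\gamma}\frac{h_c(\gamma')}{\gamma'}.$$

This extends the usual notion. Suppose $f_c$ is $L$-smooth and $\mu$-strongly convex with its minimizer in $B$, and $D=\{\nabla f\}$. Then $\Gamma_c\ge\|\nabla f_c\|^2/(4L)$ on $B$, so $\kappa_c\le2L/\mu$.

Generic tilts are known to make the local minimizers of a semialgebraic function nondegenerate (Drusvyatskiy, Ioffe, and Lewis 2016). To learn about $f$ itself, however, the tilt must shrink with the target accuracy. We then need to know how fast the conditioning deteriorates, over the whole landscape. This is a question of smoothed analysis in the sense of Spielman and Teng (2004).

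Our answer draws on the study of near-critical values (Yomdin 1983) and on tame selections parametrized by the loss value (Kurdyka 1998). The new step is to vary the tilt and the loss value together. The symmetry of second derivatives survives in approximate form for hidden vectors, and it lets us compare them at consecutive scales.

## 3 HVDescent

The method is given in Algorithms 1 and 2. It uses no formula for $f$ and no description of its valleys.

**Algorithm 1: HVDescent**$(x_0,c,\gamma)$

1. Set $x\leftarrow x_0$ and $\ell_{\max}\leftarrow\lceil\Lambda(\gamma)\rceil$.
2. For $\ell=0,\dots,\ell_{\max}$, and within each $\ell$ for $j=0,\dots,\ell$:
   - Run Probe$(x,2^{-j},2^{j-\ell})$.
   - If it returns a point $y$, set $x\leftarrow y$ and restart line 2. This is a *step of level $\ell$*.
3. Return $x$.

**Algorithm 2: Probe**$(x,r,a)$

1. Set $S\leftarrow I$. Write $\langle p,q\rangle_*=p^\top S^{-1}q$, with norm $\|\cdot\|_*$.
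2. Repeat for $M=\lceil11d\ln(12/a)\rceil$ rounds:
   - Set $v\leftarrow0$ and $W\leftarrow0$.
   - For $i=1,\dots,4d^2$:
     - Let $u=S^{-1}v/\|S^{-1}v\|$. If $i=1$, take any unit vector instead.
     - If $f_c(x-ru)\le f_c(x)-ra/4$, return $x-ru$.
     - Find $g\in D_r(x)-c$ with $\langle g,u\rangle\le a/2$, by Lemma A.1.
     - Set $m\leftarrow g-\frac a2u$. If $m=0$, fail. Otherwise set $m\leftarrow m/\|m\|_*$.
     - Set $k\leftarrow\langle v-m,v\rangle_*/\|v-m\|_*^2$. If $i=1$, take $k=1$ instead.
     - Set $v\leftarrow km+(1-k)v$ and $W\leftarrow kmm^\top+(1-k)W$. If $v=0$, fail.
   - Set $S\leftarrow S+W$.
3. Fail.

**Hidden Vector.** The update of $v$ is the HVAdam recursion, written in the metric $S^{-1}$. We feed it a gradient that explains why the current direction failed. This forces $k\in[0,1]$, as in the methods of Wolfe (1975) and Zhang et al. (2020). The search for that gradient is a variant of the bisection used by Davis et al. (2022) and Kong and Lewis (2024).

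**Restart Strategy.** After each step the method forgets its direction and tries the largest decreases first. A step of level $\ell$ gains at least $2^{-\ell-2}$, and it is taken only when $\Gamma_c(x)\le2^{2-\ell}$. A search over a geometric grid of radii also appears in Davis and Jiang (2025).

**Preconditioning Matrix.** The plain recursion can need on the order of $a^{-2}$ gradients to detect a floor of slope $a$. Adding the second moment $W$ to $S$ reduces the number of updates to $O(d^3\log(12/a))$. This rescaling and its determinant analysis come from conic feasibility (Hoberg and Rothvoss 2017; Dadush, Végh, and Zambelli 2020). The method stores $O(d^2)$ real numbers and uses $O(d^2)$ arithmetic operations per call on average.

## 4 Guarantees on Tame Landscapes

We use the following assumptions.

- **(A1)** $f$ is locally Lipschitz, $D$ is a conservative field for $f$, and both are tame.
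- **(A2)** $\|g\|\le1$ for all $x\in2B$ and $g\in D(x)$.
- **(A3)** $x_0\in B$, and $f_c(y)>f_c(x_0)$ whenever $1\le\|y\|\le2$.

If $\{f\le f(x_0)\}$ is bounded, we can rescale $x$ so that this set lies in the interior of $B$, and then rescale $f$ to obtain (A2). By compactness, (A3) then holds for all small $c$, and the condition on $x_0$ in Theorem 3 holds for all small $\epsilon$.

The letters $C$ and $N$ denote constants that depend only on $(f,D)$, including $d$, and may change from line to line. They can be chosen uniformly over any tame family of pairs $(f,D)$ satisfying (A1) and (A2). For example, they are uniform over all data sets of a given size for a given architecture.

**Theorem 1.** *Under (A1)–(A3), let $c\in B$ and $0<\gamma\le1$. HVDescent returns $x\in B$ with $\Gamma_c(x)\le\gamma$. It takes at most $C(1+\kappa_c(\gamma))\Lambda(\gamma)$ steps and makes at most $C(1+\kappa_c(\gamma))\Lambda(\gamma)^5$ oracle calls.*

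The central result is that the condition number is rarely large.

**Theorem 2.** *Under (A1) and (A2), let $c$ be uniform on a cube $Q\subset B$ of side $\sigma\le1$. For all $t>0$ and $0<\gamma\le1$,*
$$\mathbb P\big(\kappa_c(\gamma)>t\big)\le\frac{C\Lambda(\gamma)^4}{\sigma t}.$$
*If the structure is polynomially bounded, then*
$$\mathbb P(\kappa_c>t)\le\frac{C}{\sigma t}.$$

Appendix E shows that the order $1/\sigma$ cannot be improved. A tilt of size $\epsilon$ now gives a guarantee for the original loss, however degenerate it is.

**Theorem 3.** *Under (A1) and (A2), let $\delta,\epsilon,p\in(0,1]$. Suppose that $x_0\in B$ and that $f(y)\ge f(x_0)+2\epsilon$ for $1\le\|y\|\le2$. Draw $c$ uniformly from the cube of side $\epsilon/\sqrt d$ centered at $0$.*

*(a) With $\gamma=\delta\epsilon/2$, HVDescent returns a $(\delta,\epsilon)$-stationary point of $f$. With probability at least $1-p$, the number of calls is at most*
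$$\frac{C}{p\,\epsilon}\log^9\frac4{\delta\epsilon}.$$
*In a polynomially bounded structure, the exponent $9$ improves to $5$.*

*(b) In a polynomially bounded structure, there is $q\ge1$, depending on the individual pair $(f,D)$, with the following property. With $\gamma=(\delta\epsilon/4)^q$, the output lies within distance $\delta$ of a point $y$ satisfying $\operatorname{dist}(0,D(y))\le\epsilon$. With probability at least $1-p$, the number of calls is at most*
$$\frac{Cq^5}{p\,\epsilon}\log^5\frac4{\delta\epsilon}.$$

The parameter $\gamma$ only determines when the method stops. Without knowing $q$, one can take $\ell_{\max}=\infty$, and an iterate as in (b) appears within the same number of calls.

**Corollary 4.** *Assume (A1) and (A2) in a polynomially bounded structure. For almost every $c\in B$ there is $q\ge1$ such that the following holds for all $\delta\in(0,1]$ and all $x_0$ satisfying (A3). With $\gamma=(\delta/2)^q$, HVDescent ends within distance $\delta$ of a point $y$ with $c\in D(y)$. It takes $O(\log\frac2\delta)$ steps and $O(\log^5\frac2\delta)$ calls, with constants depending on $(f,D)$ and $c$.*

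The table compares these results with the closest earlier ones.

| Source | Loss | Start | Output | Oracle calls |
|---|---|---|---|---|
| Zhang et al. 2020; Davis et al. 2022 | Lipschitz | global | $(\delta,\epsilon)$-stationary | $\tilde O(\delta^{-1}\epsilon^{-3})$ |
| Davis et al. 2022 | Lipschitz | global | $(\delta,\epsilon)$-stationary | $\tilde O(d\,\delta^{-1}\epsilon^{-2})$ |
| Davis and Jiang 2025 | generic semialgebraic | near a minimizer | value gap $\gamma$ | $O(\log^3\frac1\gamma)$ |
| Josz 2023 | smooth and tame | global | $\Vert\nabla f\Vert\le\epsilon$ | $o(\epsilon^{-1})$ |
| Theorem 3(a) | Lipschitz and tame | global | $(\delta,\epsilon)$-stationary | $O(\epsilon^{-1}\log^9\frac1{\delta\epsilon})$ |
| Theorem 3(b) | Lipschitz and semialgebraic | global | $\delta$-near an $\epsilon$-stationary point | $O(\epsilon^{-1}\log^5\frac1{\delta\epsilon})$ |

Up to logarithms, nonsmooth tame losses thus admit the global rate known for gradient descent on smooth tame losses. The first two rows have explicit constants, and the method of Davis and Jiang needs only $O(d)$ memory, so our results do not subsume them. Over all Lipschitz losses, the output in Theorem 3(b) requires exponentially many calls in $d$ (Kornowski and Shamir 2022).

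## 5 Conclusion

Following a hidden vector at the right scale, with restarts, is fast on every tame, locally Lipschitz landscape with a bounded initial sublevel set, once a small random tilt is added. The dependence on the resolution $\delta$ becomes polylogarithmic, and the exponent of $\epsilon$ does not depend on the loss.

The results concern HVDescent, not HVAdam itself. They require exact oracle answers and a $d\times d$ matrix, and they guarantee stationarity rather than local minimality. The constants come from o-minimal finiteness and may grow exponentially, or faster, with the size of the model. Explicit constants for specific architectures, linear memory and stochastic gradients remain open.

## References

Bolte, J.; Daniilidis, A.; Lewis, A.; and Shiota, M. 2007. Clarke subgradients of stratifiable functions. *SIAM J. Optim.* 18.

Bolte, J.; and Pauwels, E. 2021. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.* 188.

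Dadush, D.; Végh, L.; and Zambelli, G. 2020. Rescaling algorithms for conic feasibility. *Math. Oper. Res.* 45.

Davis, D.; Drusvyatskiy, D.; Kakade, S.; and Lee, J. 2020. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* 20.

Davis, D.; Drusvyatskiy, D.; Lee, Y. T.; Padmanabhan, S.; and Ye, G. 2022. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. *NeurIPS*.

Davis, D.; and Jiang, L. 2025. A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. *Found. Comput. Math.*

Drusvyatskiy, D.; Ioffe, A.; and Lewis, A. 2016. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* 26.

Goldstein, A. 1977. Optimization of Lipschitz continuous functions. *Math. Program.* 13.

Hoberg, R.; and Rothvoss, T. 2017. An improved deterministic rescaling for linear programming algorithms. *IPCO*.

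Josz, C. 2023. Global convergence of the gradient method for functions definable in o-minimal structures. *Math. Program.* 202.

Kong, S.; and Lewis, A. 2024. The cost of nonconvexity in deterministic nonsmooth optimization. *Math. Oper. Res.*

Kong, S.; and Lewis, A. 2025. Lipschitz minimization and the Goldstein modulus. *Math. Program.*

Kornowski, G.; and Shamir, O. 2022. Oracle complexity in nonsmooth nonconvex optimization. *JMLR* 23.

Kurdyka, K. 1998. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48.

Spielman, D.; and Teng, S.-H. 2004. Smoothed analysis of algorithms. *J. ACM* 51.

van den Dries, L. 1998. *Tame Topology and O-minimal Structures*. Cambridge University Press.

van den Dries, L.; and Miller, C. 1996. Geometric categories and o-minimal structures. *Duke Math. J.* 84.

Wolfe, P. 1975. A method of conjugate subgradients for minimizing nondifferentiable functions. *Math. Program. Study* 3.

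Yomdin, Y. 1983. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264.

Zhang, J.; Lin, H.; Jegelka, S.; Sra, S.; and Jadbabaie, A. 2020. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*.

Zhang, Y.; Wu, S.; Xu, Y.; Wu, J.; Xu, S.; Drew, S.; and Niu, X. 2025. HVAdam: A full-dimension adaptive optimizer. arXiv:2511.20277.

# Appendix

Assumptions (A1) and (A2) hold throughout. By (1), $f$ is $1$-Lipschitz on $2B$ and $f_c$ is $2$-Lipschitz there. In particular, $\Gamma_c\le2$ on $B$ and $h_c(\gamma)\le4$. To obtain uniform constants over a tame family of losses, include its parameters in every family below.

## A Convergence Analysis of the Hidden Vector Update

Fix $x,c\in B$ and $r,a\in(0,1]$.

**Lemma A.1.** *Let $u$ be a unit vector with $f_c(x-ru)>f_c(x)-ra/4$. Then $C\log(12/a)$ calls suffice to find $g\in D_r(x)-c$ with $\langle g,u\rangle\le a/2$. The procedure does not need to know $C$.*

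***Proof:*** Let $\psi(t)=f_c(x-tu)+at/2$ on $[0,r]$. Its mean slope exceeds $a/4$, and $\psi'\le3$ almost everywhere.

For $n=2,4,8,\dots$, start from $I=[0,r]$ and repeat the following $\lceil\log_2(12/a)\rceil$ times. Split $I$ into $n$ equal parts and query their endpoints and midpoints. If a midpoint gives a suitable $g$, return it. Otherwise, replace $I$ by the part on which $\psi$ increases most.

Consider the set
$$E=\{t\in[0,r]:\langle g,u\rangle>a/2\text{ for some }g\in D(x-tu)-c\}.$$
By (T2), it has at most $N$ boundary points, with $N\ge1$ independent of $x,c,u,r,a$. By (1), $\psi'<0$ almost everywhere on $E$.

Suppose that $n\ge2N$ and that a repetition returns nothing. Then every midpoint lies in $E$. All but at most $N$ of the parts therefore have their interior in $E$, and $\psi$ decreases across them. The increase of $\psi$ on $I$ is carried by at most $n/2$ parts, so the selected part has at least twice the mean slope of $I$.

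If all repetitions returned nothing, the mean slope would exceed $3$, which is impossible. The procedure thus stops with $n<4N$, after $O(N\log(12/a))$ calls. ∎

**Lemma A.2.** *Probe$(x,r,a)$ makes at most $C\log^2(12/a)$ calls. If it fails, then $\|v_c(x,r)\|\le a$.*

***Proof:*** The count follows from Lemma A.1.

For $i\ge2$, we have $\langle g-\frac a2u,u\rangle\le0$, which means that $\langle m,v\rangle_*\le0$. Hence $k\in(0,1)$. The new $v$ is the shortest point, in $\|\cdot\|_*$, on the line through $v$ and $m$. Comparing it with the point of weight $\|v\|_*^2/(1+\|v\|_*^2)$ gives
$$\|v_{\rm new}\|_*^2\le\frac{\|v\|_*^2}{1+\|v\|_*^2}.$$
At the end of a round, there are therefore convex weights $\lambda_i$ such that
$$v=\sum_i\lambda_im_i,\qquad W=\sum_i\lambda_im_im_i^\top,\qquad\|v\|_*\le\frac1{2d}.$$
Since $\operatorname{tr}(S^{-1}W)=1$, we have $\det(S+W)\ge2\det S$.

Now suppose that $\|v_c(x,r)\|>a$, and let $e$ be the unit vector in the direction of $v_c(x,r)$. Every $g\in D_r(x)-c$ satisfies $\langle g,e\rangle>a$. Before normalization, each $m$ thus has $\langle m,e\rangle>a/2$ and $\|m\|\le3$. It follows that $\langle m,z\rangle>0$ for all $z$ in the ball $Z=e+\frac a6B$. In particular, no update produces $m=0$ or $v=0$.

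Write $\|z\|_S^2=z^\top Sz$. For $z\in Z$ we have $0<\langle m_i,z\rangle\le\|z\|_S$, and so
$$z^\top Wz\le\|z\|_S\,\langle v,z\rangle\le\frac{\|z\|_S^2}{2d}.$$
If all $M$ rounds are completed, the final matrix satisfies $\|z\|_S\le2\exp(M/4d)$ on $Z$. For any unit vector $y$, the vector $\frac a3y$ is a difference of two points of $Z$. Hence $\|y\|_S\le\frac{12}a\exp(M/4d)$, and
$$2^M\le\det S\le(12/a)^{2d}\exp(M/2).$$
This gives $M\le2d\ln(12/a)/(\ln2-\frac12)<11d\ln(12/a)$, a contradiction. So the probe returns a point. ∎

## B Convergence Analysis of the Restart Strategy

***Proof of Theorem 1:*** Each step has length at most $1$ and lowers $f_c$. By (A3), all iterates stay in $B$.

Suppose that all probes of level $\ell$ fail at $x$. Lemma A.2 gives $\|v_c(x,2^{-j})\|\le2^{j-\ell}$ for $0\le j\le\ell$. The norm $\|v_c(x,r)\|$ is nonincreasing in $r$, so $r\|v_c(x,r)\|\le2^{1-\ell}$ for $2^{-\ell}\le r\le1$. The same bound holds for $r<2^{-\ell}$ because $\|v_c\|\le2$. Thus
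$$\Gamma_c(x)\le2^{1-\ell}.\tag{2}$$
Taking $\ell=\ell_{\max}$ shows that the output satisfies $\Gamma_c(x)\le\gamma$.

A step of level $\ell$ starts at a point with $\Gamma_c\le2^{2-\ell}$. For $\ell\ge1$ this follows from (2) at level $\ell-1$, and for $\ell=0$ it follows from $\Gamma_c\le2$. The step lowers $f_c$ by at least $2^{-\ell-2}$. The starting values of all steps of level $\ell$ therefore form a $2^{-\ell-2}$-separated subset of $V_c(2^{2-\ell})$.

By (T2), this set has at most $N$ components. Since $2^{2-\ell}\ge\gamma$, each component has length at most $2^{2-\ell}\kappa_c(\gamma)$. There are thus at most $N(16\kappa_c(\gamma)+1)$ steps of each level. Summing over the levels bounds the number of steps.

Each pass through line 2 makes $O(\Lambda(\gamma)^2)$ probes, and each probe costs at most $C\Lambda(\gamma)^2$ calls. This bounds the number of calls. ∎

## C Analysis of the Condition Number under a Random Tilt

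We first record two elementary consequences of tameness.

**Lemma C.1.** *Consider a tame family of maps $\varphi:(0,1)^n\to\mathbb R^m$ with $\|\varphi\|\le1$. There is a constant $C$, depending only on the family, such that the set $\{\|\mathrm d\varphi\|>K\}$ has measure at most $C/K$ for every member and every $K>0$.*

***Proof:*** By (T2), each coordinate $\varphi_l$ has at most $N$ monotone pieces on each axis-parallel line. Fubini's theorem gives $\int|\partial_i\varphi_l|\le2N$. Sum over $i$ and $l$, and apply Markov's inequality. ∎

**Lemma C.2.** *Consider a tame family of subsets $A$ of $\mathbb R^d$. There is a constant $C$, depending only on the family, with the following property. If $A$ fills a fraction $p>0$ of a cube $Q$ of side $\sigma$, then $A\cap Q$ contains a cube of side $p\sigma/C$.*

***Proof:*** Rescale $Q$ to the unit cube, which adds finitely many parameters to the family. Put $A_0=A\cap Q$ and
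$$A_i=\{z:z+[0,s]\mathbf e_i\subset A_{i-1}\},\qquad i=1,\dots,d,$$
where $\mathbf e_i$ is the $i$th coordinate vector. These sets form tame families with the extra parameter $s$. By (T2), they meet each axis-parallel line in at most $N$ components.

It follows that $\operatorname{vol}A_i\ge\operatorname{vol}A_{i-1}-Ns$. For $s=p/(2dN)$, the set $A_d$ contains a point $z$, and $z+[0,s]^d\subset A_0$. ∎

The next proposition is the main step. It shows that a long unproductive range of loss values cannot persist over a whole cube of tilts.

**Proposition C.3.** *Let $Q\subset B$ be a cube of side $s\le1$, let $0<\gamma\le1$, and let $h>0$. If $h_c(\gamma)>h$ for every $c\in Q$, then*
$$h\le C\Lambda(\gamma)^3\,\gamma/s.$$

***Proof:*** Write $\Lambda=\Lambda(\gamma)$, and parametrize the interior of $Q$ by $c=c_0+sz$ with $z\in(0,1)^d$.

**Step 1: Tame selections.** By (T1), choose $y(c)$ such that $[y(c),y(c)+h]\subset V_c(\gamma)$. For $(z,\tau)\in(0,1)^{d+1}$, choose $x=x(z,\tau)\in B$ with
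$$\Gamma_c(x)\le\gamma,\qquad f(x)-\langle c,x\rangle=y(c)+\tau h.\tag{3}$$
For $r\in(0,1]$, let $w=v_c(x,r)$, so that $\|w\|\le\gamma/r$.

By Carathéodory's theorem and (T1), choose convex weights $\lambda_0,\dots,\lambda_d$, displacements $u_i$ with $\|u_i\|\le r$, and gradients $g_i\in D(x+u_i)$ such that
$$c+w=\sum_{i=0}^d\lambda_ig_i.$$
Put $\phi_i=f(x+u_i)-f(x)$, so that $|\phi_i|\le r$.

We make all these choices tame jointly in $(z,\tau)$ and in the parameters $(c_0,s,\gamma,h,r)$. This is possible because the hypothesis of the proposition is a first-order condition on the parameters. The map $x$ does not depend on $r$.

**Step 2: A point that is good at every scale.** The maps
$$x,\qquad\lambda_i,\qquad\lambda_ig_i,\qquad u_i/r,\qquad\phi_i/r,\qquad rw/\gamma\tag{4}$$
have norm at most $1$ and belong to fixed tame families.

Consider the scales $r_j=2^{-j}\ge\gamma$, where $j\ge0$. There are at most $\Lambda$ of them. Take $K=C_1\Lambda$ with a sufficiently large constant $C_1\ge1$. By Lemma C.1, a union bound and (T3), there is a point $(z,\tau)$ with two properties at all these scales:

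- The maps in (4), together with the $g_i$ and $f\circ x$, are $C^2$ near the point.
- The derivative of each map in (4) has operator norm at most $K$ at the point.

All estimates below are made at this point. A subscript $j$ refers to the scale $r_j$.

If $2K\gamma/s>1$, then $h\le4\le8K\gamma/s$ and we are done. Otherwise, let $n\ge0$ be the largest index with $r_n\ge2K\gamma/s$. Then $r_n\ge\gamma$, $n\le\Lambda$ and $r_n<4K\gamma/s$.

**Step 3: An approximate chain rule.** Apply (1) to $x+u_i$ along line segments near the point. Both sides are continuous there, so the identity holds throughout a neighborhood:
$$\mathrm d(f\circ x)+\mathrm d\phi_i=\langle g_i,\mathrm dx+\mathrm du_i\rangle.$$
Averaging with the weights $\lambda_i$ at scale $r_j$ gives an identity of $1$-forms,
$$\mathrm d(f\circ x)=\langle c+w_j,\mathrm dx\rangle+\omega_j,\qquad\omega_j=\sum_{i=0}^d\big(\langle\lambda_ig_i,\mathrm du_i\rangle-\lambda_i\,\mathrm d\phi_i\big).\tag{5}$$
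The exterior derivative of $\omega_j$ involves only products of first derivatives:
$$\mathrm d\omega_j=\sum_{i=0}^d\Big(\sum_{l=1}^d\mathrm d(\lambda_ig_{i,l})\wedge\mathrm du_{i,l}-\mathrm d\lambda_i\wedge\mathrm d\phi_i\Big).$$
For all $e,e'\in\mathbb R^{d+1}$, Step 2 therefore gives
$$|\omega_j(e)|\le2Kr_j\|e\|,\qquad|\mathrm d\omega_j(e,e')|\le4(d+1)K^2r_j\|e\|\|e'\|.\tag{6}$$
The left side of (5) is a closed form. Taking the exterior derivative yields
$$\langle\partial_e(c+w_j),\partial_{e'}x\rangle-\langle\partial_{e'}(c+w_j),\partial_ex\rangle=-\mathrm d\omega_j(e,e').\tag{7}$$

**Step 4: A direction in which $x$ barely moves.** Fix $j\le n$, and let
$$P_j=\partial_z(c+w_j)=sI+\partial_zw_j.$$
Since $\|\mathrm dw_j\|\le K\gamma/r_j\le s/2$, this matrix is invertible and $\|P_j^{-1}\|\le2/s$. Define
$$\xi_j=P_j^{-1}\partial_\tau w_j,\qquad e_j=(-\xi_j,1).$$
Then $\partial_{e_j}(c+w_j)=0$, and
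$$\|\xi_j\|\le\frac{2K\gamma}{s\,r_j}\le1.\tag{8}$$
Use (7) with $e=e_j$ and $e'=(\zeta,0)$, for an arbitrary $\zeta\in\mathbb R^d$. Together with (6), it gives
$$|\langle P_j\zeta,\partial_{e_j}x\rangle|\le8(d+1)K^2r_j\|\zeta\|.$$
Hence
$$\|\partial_{e_j}x\|\le16(d+1)K^2r_j/s.\tag{9}$$

**Step 5: Comparing consecutive scales.** Let $1\le j\le n$. Subtracting the identities (5) at the scales $r_j$ and $r_{j-1}=2r_j$ gives
$$\langle w_j-w_{j-1},\mathrm dx\rangle=\omega_{j-1}-\omega_j.$$
By (6), this form has norm at most $6Kr_j$. We also have $\|w_j-w_{j-1}\|\le2\gamma/r_j$.

Split $\partial_\tau x=\partial_{e_j}x+\partial_{(\xi_j,0)}x$. Apply (9) to the first part and (8) to the second:
$$|\langle w_j-w_{j-1},\partial_\tau x\rangle|\le\frac{2\gamma}{r_j}\cdot\frac{16(d+1)K^2r_j}{s}+6Kr_j\cdot\frac{2K\gamma}{s\,r_j}=(32d+44)\frac{K^2\gamma}s.\tag{10}$$
The scale $r_j$ cancels in both terms.

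**Step 6: Summation.** Differentiate the equality in (3) with respect to $\tau$, and use (5) at the scale $r_n$:
$$h=\langle w_0,\partial_\tau x\rangle+\sum_{j=1}^n\langle w_j-w_{j-1},\partial_\tau x\rangle+\omega_n(0,1).$$
The first term is at most $K\gamma$. The last is at most $2Kr_n\le8K^2\gamma/s$. By (10), the sum is at most $(32d+44)\Lambda K^2\gamma/s$. Since $K=C_1\Lambda$, the proposition follows. ∎

***Proof of Theorem 2:*** Let $\Psi(\gamma)$ be the supremum of $st$ over all $t>0$ and all cubes $Q'\subset B$ of side $s\le1$ on which $\kappa_c(\gamma)>t$ holds everywhere. Set $\Psi(\gamma)=0$ if there are none. For a family of losses, take the supremum over its members as well. We claim that
$$\Psi(\gamma)\le C\Lambda(\gamma)^4.\tag{11}$$

Take such $Q'$ and $t$. We may assume that $t>4$, since otherwise $st\le4$. For each $c\in Q'$ there is $\gamma'\ge\gamma$ with $h_c(\gamma')>t\gamma'$. Because $h_c\le4$, we have $\gamma'<1$. Round $\gamma'$ up to a power of two, $\gamma''\in[\gamma,1]$. Monotonicity of $h_c$ gives $h_c(\gamma'')>t\gamma''/2$.

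There are at most $\Lambda(\gamma)$ such powers of two, so one of them works on a fraction at least $1/\Lambda(\gamma)$ of $Q'$. By Lemma C.2, it works on a whole cube of side $s/(C\Lambda(\gamma))$. Proposition C.3 then gives
$$t\gamma''/2\le C\Lambda(\gamma)^4\gamma''/s,$$
which proves (11).

Now let $p=\mathbb P(\kappa_c(\gamma)>t)$, and suppose that $p>0$. By Lemma C.2, this event contains a cube of side $p\sigma/C$. The definition of $\Psi$ gives
$$\mathbb P\big(\kappa_c(\gamma)>t\big)\le\frac{C\,\Psi(\gamma)}{\sigma t}.\tag{12}$$
Together with (11), this proves the first claim.

Finally, $\Psi$ is tame by (T1), and it is nonincreasing. In a polynomially bounded structure, (T4) shows that it is either bounded or grows like a positive power of $1/\gamma$. The bound (11) excludes the second case. The events in (12) increase to $\{\kappa_c>t\}$ as $\gamma\downarrow0$, which proves the second claim. ∎

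## D Convergence Analysis for Stationary Points

We use one closedness property. Suppose that $x_n\to x$, $r_n\to0$, $w_n\in D_{r_n}(x_n)$ and $w_n\to w$. Then
$$w\in D(x).\tag{13}$$
To see this, write each $w_n$ as a convex combination of $d+1$ gradients. Pass to a subsequence along which the weights and gradients converge, and use the closed graph and convex values of $D$.

***Proof of Theorem 3:*** We have $\|c\|\le\epsilon/2$. For $1\le\|y\|\le2$,
$$f_c(y)-f_c(x_0)\ge2\epsilon-3\epsilon/2>0,$$
so (A3) holds. By Theorem 2, with probability at least $1-p$,
$$\kappa_c(\gamma)\le\frac{C\Lambda(\gamma)^4}{p\,\epsilon}.$$
The factor $\Lambda(\gamma)^4$ is absent in a polynomially bounded structure. Theorem 1 now gives the stated numbers of calls in both parts. It remains to check the output $x$.

(a) Since $\Gamma_c(x)\le\delta\epsilon/2$, we have $\|v_c(x,\delta)\|\le\epsilon/2$. The vector $c+v_c(x,\delta)\in D_\delta(x)$ therefore has norm at most $\epsilon$.

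(b) For $r\in(0,1]$, define
$$\chi(r)=\sup\{\operatorname{dist}((x,w),\operatorname{graph}D):x\in B,\ w\in D_r(x)\}.$$
This function is tame and bounded. By compactness and (13), it tends to $0$ with $r$. By (T4), there are $A,\alpha>0$ such that $\chi(r)\le Ar^\alpha$ on $(0,1]$.

Choose $q\ge1$ so that $A\eta^{\alpha(q-1)}\le\eta$ for all $\eta\in(0,1/4]$. Take $\eta=\delta\epsilon/4$ and $r=\eta^{q-1}$, so that $\gamma/r=\eta$. The vector $w=c+v_c(x,r)\in D_r(x)$ has norm at most $\epsilon/2+\eta$.

There is a pair $(y,g)\in\operatorname{graph}D$ within distance $\eta$ of $(x,w)$. It satisfies $\|y-x\|\le\delta$ and $\|g\|\le\epsilon/2+2\eta\le\epsilon$. ∎

***Proof of Corollary 4:*** Countably many cubes contained in $B$ cover its interior. By Theorem 2, $\kappa_c<\infty$ for almost every $c\in B$. Fix such a $c$, and suppose that some $x_0$ satisfies (A3). Let $X_c=\{y\in B:c\in D(y)\}$.

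Suppose that $x_n\in B$ and $\Gamma_c(x_n)\le\gamma_n$, with $\gamma_n\downarrow0$. Then $\|v_c(x_n,\sqrt{\gamma_n})\|\le\sqrt{\gamma_n}$. By (13), every limit point of the sequence lies in $X_c$. Theorem 1 supplies such a sequence, so $X_c$ is nonempty.

It follows that the bounded tame function
$$\gamma\mapsto\sup\{\operatorname{dist}(x,X_c):x\in B,\ \Gamma_c(x)\le\gamma\}$$
tends to $0$ with $\gamma$. By (T4), it is at most $A\gamma^\alpha$ for some $A,\alpha>0$. Choose $q\ge1$ with $A(\delta/2)^{q\alpha}\le\delta$ for all $\delta\in(0,1]$, and apply Theorem 1 with $\kappa_c(\gamma)\le\kappa_c$. ∎

## E Sharpness on a Simple but Representative Function

A single curved valley already forces the order $1/\sigma$ in Theorem 2.

**Proposition E.1.** *Let $f(x)=\big|\,\|x\|-\tfrac12\big|$ on $\mathbb R^2$, and let $D$ be its Clarke subdifferential. Then $\kappa_c\ge1/\|c\|$ whenever $0<\|c\|\le1/2$.*

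***Proof:*** Let $x=\nu/2$ with $\|\nu\|=1$. Then $D(x)=[-\nu,\nu]$ contains $0$, so $\|v_c(x,r)\|\le\|c\|$ for every $r$.

For $r\le1/2$, the set $D_r(x)$ contains the rotations of $\pm\nu$ by the angles $\pm2r$. Their convex hull is a rectangle that contains the disc about $0$ of radius $\min(\cos2r,\sin2r)\ge r$. Hence $v_c(x,r)=0$ for all $r\ge\|c\|$.

It follows that $\Gamma_c\le\|c\|^2$ on the whole circle $\|x\|=1/2$. The values of $f_c$ on this circle fill an interval of length $\|c\|$. Therefore $h_c(\|c\|^2)\ge\|c\|$, which proves the claim. ∎

In particular, if $c$ is uniform on the cube of side $\sigma\le1/2$ centered at $0$, then $\kappa_c\ge1/\sigma$ almost surely.
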